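# Self-Consistent Quasi-Bayesian Updating with Many Moments: A Student-t Limit and a Threshold at K = N/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-weighted quasi-posteriors and efficient GMM estimators invert an estimated $K\times K$ moment covariance. We determine what they estimate when $K/N\to\gamma\in(0,1)$. For possibly nonlinear or misspecified instrumental-variable moments, the criterion has a uniform deterministic approximation. It weights each observation as a Student-$t$ likelihood with $(1-\gamma)/\gamma$ degrees of freedom would, whatever the error distribution. In regression with uninformative additional instruments, self-consistent updating converges to the EM algorithm for this likelihood, so skewed errors can drive coverage to zero. For a location parameter and $\gamma<1/2$, the iteration has a unique attracting fixed point. For every $\gamma>1/2$, correctly specified models can have several fixed points or a nonconvergent iteration. Under symmetric errors, the fixed point is root-$N$ asymptotically normal, even without a finite error mean. The derivative of the update determines the undercoverage of credible intervals and supplies a correction.

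## 1 Introduction

A quasi-posterior built from moment restrictions requires a weighting matrix, and the usual choice is the inverse moment covariance (Chernozhukov and Hong, 2003; Yin, 2009). This covariance depends on the unknown parameter. Curvature-calibrated quasi-Bayesian (CCQB) updating (Tanaka, 2026) evaluates it at the quasi-posterior mean and iterates to a fixed point. With linear moments and a flat prior, the successive means are those of the iterated generalized method of moments (GMM) of Hansen et al. (1996). For a fixed number $K$ of moments, Tanaka shows that the update has contraction modulus $O_p(N^{-1/2})$ and that the resulting quasi-posterior is calibrated to first order. He assesses the value of further iteration by simulation and lists large moment dimension as an open direction.

That theory rests on consistent estimation of the moment covariance, which fails when $K$ is a fixed fraction of the sample size $N$. Each observation then has a nonnegligible effect on its own weight. Newey and Windmeijer (2009, p. 689) single out the estimated weighting matrix as the obstacle to a theory for this regime.

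This paper shows that the effect has a simple form. Inverting the sample covariance implicitly fits a Student-$t$ distribution with $(N-K)/K$ degrees of freedom to the residuals.

We establish four results. First, we obtain a uniform limit for the covariance-weighted criterion. It allows nonlinearity, endogeneity, heteroskedasticity and misspecification, and it identifies the target of the continuously updated estimator. Second, in regression with uninformative additional instruments, the calibration map converges to the EM step for the Student likelihood. Third, $K=N/2$ is a sharp threshold for convergence to a unique fixed point, already for a location parameter. Fourth, for linear models with symmetric errors, we derive the sampling distribution of the fixed point, the limiting coverage of credible intervals, and a correction.

The analysis connects three literatures. The first concerns many moments. Altonji and Segal (1996) and Newey and Smith (2004) trace a finite-sample bias to the estimated weight. Han and Phillips (2006) and Newey and Windmeijer (2009) let $K$ grow but do not cover the estimated efficient weight with $K$ proportional to $N$. Bekker (1994) and Hausman et al. (2012) allow proportional growth in linear models, using weights formed from the instruments. The closest work is Boot and Ligtenberg (2025), who derive null distributions of tests based on the continuously updated criterion under reflection invariance. We borrow their device of conditioning on absolute errors. To our knowledge, the limits of the efficient estimators, and of the iteration that computes them, have not been determined in the proportional regime. For fixed $K$, Hansen and Lee (2021) prove convergence of iterated GMM under mild misspecification. Our variance correction is the iterated form of that of Windmeijer (2005), which is a higher-order adjustment for fixed $K$ (see also Hwang et al., 2022).

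The second literature concerns Student likelihoods. Their EM algorithm is classical (Dempster et al., 1977; Lange et al., 1989), as is the use of the EM convergence rate to correct a variance (Meng and Rubin, 1991). One degree of freedom is known to be the boundary for unimodality of the location–scale likelihood (Copas, 1975; Kent and Tyler, 1991). Our contribution is to show that this structure governs covariance weighting, although no likelihood has been specified.

The third concerns deterministic equivalents for random matrices (Hachem et al., 2007; Louart and Couillet, 2018; Ma and Misiakiewicz, 2026; Péché, 2026). Lemma A.1 is a result of this type, proved by a standard leave-one-out method (cf. El Karoui et al., 2013). We give full proofs because we need an unregularized inverse, uniformly over weights that depend on the instruments, approach zero, and may have no moments.

Section 2 defines the calibration maps and states the results. Section 3 works out examples, and Section 4 concludes. The Appendix contains the conditions and proofs.

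## 2 Method

### 2.1 Moment quasi-posteriors with many moments

For each $N$, let $(D_i,z_i)$, $i=1,\dots,N$, be independent and identically distributed, with $z_i\in\mathbb R^K$ and $K/N\to\gamma\in(0,1)$. The law of $D_i$ does not depend on $N$, but its dependence on $z_i$ is unrestricted. For $\theta\in\Theta\subset\mathbb R^J$, with $J$ fixed, consider the moments
$$m_i(\theta)=z_i\,r_i(\theta),\qquad \bar m_N(\theta)=\frac1N\sum_{i=1}^Nm_i(\theta),$$
where $r_i(\theta)=r(D_i,\theta)$ is a scalar residual. We omit $i$ for a generic observation and abbreviate "with probability approaching one" to w.p.a.1.

Given a prior $\pi$, the fixed-weight quasi-posterior is
$$\Pi^W(d\theta)\propto\exp\Big\{-\frac N2\,\bar m_N(\theta)^\top W\bar m_N(\theta)\Big\}\pi(d\theta),$$
with mean $\mu_N(W)$. The uncentered and centered covariance estimators are
$$S_N(\vartheta)=\frac1N\sum_{i=1}^Nm_i(\vartheta)m_i(\vartheta)^\top,\qquad \widehat C_N(\vartheta)=S_N(\vartheta)-\bar m_N(\vartheta)\bar m_N(\vartheta)^\top .$$
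They define the calibration maps
$$\mathcal T^{\rm u}_N(\vartheta)=\mu_N\{S_N(\vartheta)^{-1}\},\qquad \mathcal T^{\rm c}_N(\vartheta)=\mu_N\{\widehat C_N(\vartheta)^{-1}\}.$$
CCQB iterates one of these maps and reports the quasi-posterior whose weight is evaluated at the fixed point. Both maps are invariant to nonsingular linear transformations of $z$, so we normalize $\mathbb E(zz^\top)=I_K$.

### 2.2 Student weights

Let $q(\vartheta)>0$ be the unique solution of
$$\mathbb E\,\frac{q\,r(\vartheta)^2}{1+q\,r(\vartheta)^2}=\gamma, \tag{1}$$
and define
$$\omega(\vartheta)=\frac1{1+q(\vartheta)r(\vartheta)^2},\qquad \psi(\vartheta)=\omega(\vartheta)r(\vartheta).$$
Informally, $1-\omega_i$ is the leverage of observation $i$ in the $N\times K$ matrix of moments, and (1) says that the leverages sum to $K$.

Equation (1) is also a likelihood equation. Consider a Student density with $\nu=(1-\gamma)/\gamma$ degrees of freedom and scale $\sigma$, and put $q=1/(\nu\sigma^2)$. Up to a constant, its expected log likelihood, profiled over the scale, is
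$$\ell(\theta)=\max_{q>0}\Big[\frac12\log q-\frac1{2\gamma}\,\mathbb E\log\{1+q\,r(\theta)^2\}\Big]. \tag{2}$$
The bracket is strictly concave in $\log q$, and its first-order condition is (1). Thus $\psi$ and $\omega$ are proportional to the Student score and the EM weight.

For functions $a,b$ of $D$, define
$$B_N(a,b;\vartheta)=q\,\mathbb E(\omega ab)+\mathbb E(\omega az)^\top M_N^{-1}\,\mathbb E(\omega bz),\qquad M_N=\mathbb E(\omega r^2zz^\top), \tag{3}$$
where $q$, $\omega$ and $r$ are evaluated at $\vartheta$. The definition extends entrywise to vectors. Put
$$Q_N(\theta,\vartheta)=B_N\{r(\theta),r(\theta);\vartheta\},\qquad \Psi_N(\theta)=\mathbb E\{z\psi(\theta)\}.$$

### 2.3 Large-sample properties of the criterion

The main requirement of the first theorem is that quadratic forms in the instruments concentrate. The moment restrictions need not hold at any parameter value.

**Theorem 2.1.** *Suppose that Assumptions A.1 and A.2 in the Appendix hold.*

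*(i) There is $c>0$ such that $M_N(\vartheta)\succeq cI$ and, w.p.a.1, $S_N(\vartheta)\succeq cI$ for all $\vartheta\in\Theta$. Moreover,*
$$\sup_{\theta,\theta',\vartheta\in\Theta}\Big|\bar m_N(\theta)^\top S_N(\vartheta)^{-1}\bar m_N(\theta')-B_N\{r(\theta),r(\theta');\vartheta\}\Big|\xrightarrow{p}0 .$$

*(ii) If $\pi$ is a probability measure with support $\Theta$, then for every $\eta>0$,*
$$\sup_{\vartheta\in\Theta}\Pi^{S_N(\vartheta)^{-1}}\Big\{\theta:Q_N(\theta,\vartheta)>\min_{\Theta}Q_N(\cdot,\vartheta)+\eta\Big\}\xrightarrow{p}0 .$$

*(iii) Suppose that $\|\Psi_N(\theta^\dagger)\|\to0$ for some $\theta^\dagger\in\Theta$, and that $\liminf_N\inf_{\|\theta-\theta^\dagger\|\ge\eta}\|\Psi_N(\theta)\|>0$ for every $\eta>0$. Then the continuously updated estimator, which minimizes $\bar m_N(\theta)^\top S_N(\theta)^{-1}\bar m_N(\theta)$, converges in probability to $\theta^\dagger$.*

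Continuous updating therefore estimates the zero of the Student moments $\mathbb E\{z\psi(\theta)\}$, which need not be the zero of the specified moments $\mathbb E\{zr(\theta)\}$.

For a linear residual $r(\theta)=y-x^\top\theta$, set
$$H_N(\vartheta)=B_N(x,x^\top;\vartheta),\qquad g_N(\vartheta)=B_N\{x,r(\vartheta);\vartheta\}.$$
Under Assumptions A.1 and A.3, Section A.4 shows that, uniformly on compact sets,
$$\mathcal T_N^{\rm u}(\vartheta)=\vartheta+H_N(\vartheta)^{-1}g_N(\vartheta)+o_p(1). \tag{4}$$

### 2.4 Convergence of the calibration iteration

The limit takes its simplest form when $z=(x^\top,w^\top)^\top$ and $\mathbb E(w\mid x,y)=0$. The additional moments are then valid and uninformative. With all quantities evaluated at $\vartheta$, put
$$L=\mathbb E(\omega xx^\top),\qquad p=\mathbb E(\psi x),\qquad \Delta=L^{-1}p,\qquad \alpha=\frac1{1-\gamma+q\,p^\top L^{-1}p},$$
and define
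$$\mathcal T^{\rm u}(\vartheta)=\vartheta+\Delta=\{\mathbb E(\omega xx^\top)\}^{-1}\mathbb E(\omega xy),\qquad \mathcal T^{\rm c}(\vartheta)=\vartheta+\alpha\Delta .$$
The map $\mathcal T^{\rm u}$ is the population EM step for Student regression with the scale profiled out. Centering lengthens the step by the factor $\alpha\in[1,1/(1-\gamma)]$. For a given $\theta_0$, write $e=y-x^\top\theta_0$.

**Theorem 2.2.** *Suppose that Assumptions A.1, A.3 and A.4 hold.*

*(i) The maps $\mathcal T_N^{\rm u}$ and $\mathcal T_N^{\rm c}$ converge in probability to $\mathcal T^{\rm u}$ and $\mathcal T^{\rm c}$, together with their first derivatives, uniformly on compact sets.*

*(ii) The fixed points of either limit are exactly the stationary points of $\ell$. Every orbit of $\mathcal T^{\rm u}$ is bounded, $\ell$ is nondecreasing along it, and its limit points are stationary. The same holds for $\mathcal T^{\rm c}$ if $\gamma<1/2$.*

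*(iii) Suppose that, given $x$, the error $e$ has a symmetric density that is strictly decreasing in $|e|$. Then, w.p.a.1, the uncentered iteration converges from every point of any given compact set to a single fixed point, which is consistent for $\theta_0$. The same holds for the centered iteration if $\gamma<1/2$.*

*(iv) If $p(\theta_0)\ne0$, then the credible ellipsoids at any stochastically bounded sequence of fixed points cover $\theta_0$ with probability tending to zero. If the regressors span the constant and $e$ is not symmetric about zero, then $p(\theta_0)\neq0$ for all $\gamma$ outside a set with no accumulation point in $(0,1)$.*

Part (iv) applies even when every moment restriction is correct and the errors are bounded and independent of the instruments.

The value $\gamma=1/2$ corresponds to the Cauchy likelihood. The next theorem shows that it is a sharp threshold.

**Theorem 2.3.** *Consider the location model $x=1$ under the assumptions of Theorem 2.2.*

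*(i) Let $\gamma<1/2$. For every error distribution, $\sup_\vartheta|(\mathcal T^{\rm u})'(\vartheta)|\le1/\{2(1-\gamma)\}<1$, and $\ell$ has a unique stationary point $\vartheta^\star$. Moreover,*
$$0\le(\mathcal T^{\rm u})'(\vartheta^\star)\le2\gamma,\qquad |(\mathcal T^{\rm c})'(\vartheta^\star)|\le\frac{\gamma}{1-\gamma}.$$
*Take any compact interval with $\vartheta^\star$ in its interior. W.p.a.1, each sample map has exactly one fixed point in the interval, and its iteration converges to that point from everywhere in the interval. The fixed point converges in probability to $\vartheta^\star$.*

*(ii) For every $\gamma>1/2$, there is a correctly specified model with bounded symmetric errors in which, w.p.a.1, both sample maps have at least three fixed points. Two are bounded away from $\theta_0$, and the one that converges to $\theta_0$ is repelling.*

*(iii) For every $\gamma>1/2$, there is a correctly specified model with normal scale-mixture errors such that, for each sufficiently large $R$, w.p.a.1 the centered iteration fails to converge from all but countably many starting values in $[-R,R]$.*

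### 2.5 Coverage

We return to linear models with general instruments. Evaluate $H_N$ and $\omega$ at $\theta_0$, and define
$$\Lambda_N=H_N^{-1}B_N\{x,\,2(1-\omega)x^\top;\theta_0\}.$$

**Theorem 2.4.** *Suppose that Assumptions A.1 and A.3 hold, that $e$ is symmetric about zero given $(x,z)$, and that $\sup_N\|(I-\Lambda_N)^{-1}\|<\infty$. For either calibration map, some fixed ball around $\theta_0$ contains exactly one fixed point $\vartheta_N^\star$ w.p.a.1. Let $\widehat V_N$ be the covariance of the quasi-posterior calibrated at this point, and let $\widehat\Lambda_N=\nabla\mathcal T_N^{\rm u}(\vartheta_N^\star)$. Then*
$$H_N^{1/2}(I-\Lambda_N)\sqrt N(\vartheta_N^\star-\theta_0)\rightsquigarrow\mathcal N(0,I_J),\qquad N\widehat V_N-H_N^{-1}\xrightarrow{p}0,\qquad \widehat\Lambda_N-\Lambda_N\xrightarrow{p}0 .$$
*Consequently, credible intervals and ellipsoids computed from the transformed draws*
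$$\vartheta_N^\star+(I-\widehat\Lambda_N)^{-1}(\theta-\vartheta_N^\star) \tag{5}$$
*have asymptotically nominal coverage.*

*If $e$ is also independent of $(x,z)$, then $\Lambda_N=\rho I$, where*
$$\rho=\frac{2\,\mathbb E\{\omega(1-\omega)\}}{1-\gamma}\in(0,2\gamma].$$
*An untransformed equal-tailed interval of nominal level $2\Phi(\zeta)-1$ then has the strictly smaller limiting coverage $2\Phi(|1-\rho|\zeta)-1$.*

The number $\rho$ is the local convergence rate of the uncentered iteration. It does not vanish as $N$ grows, in contrast to the fixed-$K$ case, and a slower iteration signals greater undercoverage. The usual sandwich adjustment does not help, because at the self-consistent weight it reduces to the inverse curvature of the criterion and is asymptotically equivalent to $\widehat V_N$.

## 3 Examples

### 3.1 Normal and Student errors

Consider the regression of Section 2.4 with $e$ independent of $z$. Then $H_N=hI$, where $h=q(1-\gamma)/\gamma$.

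For standard normal errors, Stein's identity gives $\mathbb E\{\omega-2\omega(1-\omega)\}=\mathbb E(e\psi)=\gamma/q$. Hence $1-\rho=1/h$ and $h>1$. On the root-$N$ scale, the quasi-posterior reports variance $1/h$, whereas its center has variance $h$. The inverse Godambe information, which equals one, is their geometric mean.

For unit-scale Student errors with $\nu=(1-\gamma)/\gamma$ degrees of freedom, $q=1/\nu$ and $\omega$ has the $\mathrm{Beta}(\nu/2,1/2)$ distribution. Hence $h=1$ and $\rho=2\gamma/(1+2\gamma)$. Theorem 2.4 gives the following limits.

| $K/N$ | $\nu$ | Reported variance | Sampling variance | Inverse Godambe information | Coverage of raw 95% interval |
|---|---|---|---|---|---|
| 0.10 | 9 | 1 | 1.44 | 1.29 | 0.898 |
| 0.25 | 3 | 1 | 2.25 | 3 | 0.809 |
| 0.50 | 1 | 1 | 4 | undefined | 0.673 |

With heavy tails, adding instruments that are pure noise can bring the sampling variance below the Godambe benchmark. It even yields root-$N$ normality under Cauchy errors. This does not contradict the usual efficiency bound, because the same estimator is inconsistent under skewed errors.

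### 3.2 General instruments

The location model is embedded in every linear model whose first regressor is an intercept and whose error is independent of $(x,z)$. Let $\iota$ be the first unit vector. At $\vartheta=\theta_0+t\iota$, definition (3) gives $g_N=\{\mathbb E\psi/(1-\gamma)\}H_N\iota$. The limit in (4) therefore preserves this line and acts on it as the location map $\mathcal T^{\rm u}$, whether or not the instruments are relevant.

For an endogenous design, let $x=\Gamma z+u$, with $(e,u)$ centered, jointly normal and independent of $z$. Then $\Psi_N(\theta_0)=0$, so $\theta_0$ minimizes the limit of the continuously updated criterion. By contrast, $g_N(\theta_0)=\gamma\operatorname{Cov}(u,e)/\operatorname{Var}(e)$. The fixed-weight criterion thus retains the familiar many-instrument bias, even when its weight is evaluated at the true parameter.

## 4 Conclusion

When the number of moments is proportional to the sample size, covariance weighting replaces each residual by its Student score. This changes the estimand, the stability of self-consistent updating, and the coverage of credible sets at first order. Under symmetric errors, the transformation (5) restores calibration. When skewness shifts the fixed point, no correction of a root-$N$ covariance can do so.

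The results concern independent observations and scalar residuals. The concentration condition need not hold for series expansions of a few covariates or for indicators of small groups. The exact EM representation uses uninformative additional instruments, and the distribution theory uses linearity and symmetry. Vector residuals and limit distributions around a shifted target remain to be studied.

# Appendix

## A Regularity conditions and proofs

We state the conditions, analyze the inverse covariance for a single weight function, and make that analysis uniform. We then differentiate the calibration maps and study their limits. Norms are Euclidean or spectral, and $c,C$ denote positive constants that do not depend on $N$.

### A.1 Regularity conditions

**Assumption A.1 (Instruments).** For some $\kappa\ge1$:

1. $\mathbb E(zz^\top)=I_K$ and $\mathbb E(u^\top z)^4\le\kappa\|u\|^4$ for all $u$.
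2. $\|N^{-1}\sum_iz_iz_i^\top\|\le\kappa$ w.p.a.1.
3. For every $\eta>0$, $\ \sup_{\|A\|\le1}\Pr(|z^\top Az-\operatorname{tr}A|>\eta N)=o(1/N)$, where $A$ is nonrandom.

For example, let $z=(s^\top,w^\top)^\top$ have identity second moment. Let $s$ have a fixed law with finite fourth moments; it may contain an intercept. Let $w$ have independent coordinates from a fixed centered law with a finite moment of some order $2k>4$. Condition 1 is immediate, and condition 2 follows from Bai and Silverstein (2010, Theorem 5.8). Their Lemma B.26 gives $\mathbb E|w^\top Aw-\operatorname{tr}A|^k\le CK^{k/2}$ for $\|A\|\le1$. Together with $\Pr(\|s\|^2>\eta N)=O(N^{-2})$, this gives condition 3.

**Assumption A.2 (Residual).** The set $\Theta$ is compact, $r(D,\cdot)$ is continuous, $\Pr\{r(\theta)=0\}=0$ for each $\theta$, and
$$\mathbb E\sup_{\theta,\vartheta\in\Theta}\frac{r(\theta)^2}{1+r(\vartheta)^2}<\infty .$$

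**Assumption A.3 (Linear model).** We have $\Theta=\mathbb R^J$, $D=(x,y)$ and $r(\theta)=y-x^\top\theta$. The vector $x$ is bounded, $\mathbb E(xx^\top)\succ0$, the conditional law of $y$ given $x$ has no atoms, and $\mathbb E\log(1+y^2)<\infty$. The prior density is proportional to $\exp\{-(\theta-\theta_\pi)^\top P(\theta-\theta_\pi)/2\}$ for a fixed $P\succeq0$.

Assumption A.3 implies Assumption A.2 on every compact subset of $\mathbb R^J$. The case $P=0$ is iterated GMM.

**Assumption A.4 (Regression).** We have $z=(x^\top,w^\top)^\top$ and $\mathbb E(w\mid x,y)=0$.

### A.2 Weighted bilinear forms

In this subsection Assumption A.1 holds, and $a$, $b$ and $v\ge0$ are fixed functions of $D$. Call $v$ *admissible* if $\Pr(v=0)<\min(1-\gamma,1/\kappa)$. Write
$$S_v=\frac1N\sum_iv_iz_iz_i^\top,\qquad \bar a=\frac1N\sum_ia_iz_i .$$
For admissible $v$ and $\varepsilon\ge0$, let $q_\varepsilon>0$ solve $\mathbb E\{qv/(1+qv)\}+\varepsilon q=\gamma$. Put $\omega_\varepsilon=1/(1+q_\varepsilon v)$ and $M_{v,\varepsilon}=\mathbb E(\omega_\varepsilon vzz^\top)$, and define
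$$\widehat B_{v,\varepsilon}(a,b)=\bar a^\top(S_v+\varepsilon I)^{-1}\bar b,$$
$$B_{v,\varepsilon}(a,b)=q_\varepsilon\mathbb E(\omega_\varepsilon ab)+\mathbb E(\omega_\varepsilon az)^\top(M_{v,\varepsilon}+\varepsilon I)^{-1}\mathbb E(\omega_\varepsilon bz).$$
We omit $\varepsilon$ when it is zero. For any random variable $f$, the Cauchy–Schwarz inequality gives
$$\|\mathbb E(fz)\|\le(\mathbb Ef^2)^{1/2},\qquad\|\mathbb E(fzz^\top)\|\le(\kappa\,\mathbb Ef^2)^{1/2}. \tag{A.1}$$

**Lemma A.1 (Regularized forms).** *Let $v$ be admissible, let $\varepsilon>0$, and let $a,b$ be bounded. Put $R=(S_v+\varepsilon I)^{-1}$ and $\lambda=R\bar b$. Then*
$$N^{-1}\operatorname{tr}R\xrightarrow{p}q_\varepsilon,\qquad\widehat B_{v,\varepsilon}(a,b)-B_{v,\varepsilon}(a,b)\xrightarrow{p}0,\qquad\max_iv_i(z_i^\top\lambda)^2=o_p(N).$$

*Proof.* Write $q=q_\varepsilon$ and $\omega=\omega_\varepsilon$. Define $R_i$ and $\lambda_i$ by deleting observation $i$ from all sums, keeping the divisor $N$. Put $q_i=z_i^\top R_iz_i/N$ and $\hat q=\operatorname{tr}R/N$.

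*Step 1: the trace.* The matrix $R_i$ is independent of $z_i$ and has norm at most $1/\varepsilon$. By interlacing, $|\operatorname{tr}R_i-\operatorname{tr}R|\le1/\varepsilon$. Assumption A.1(3) and a union bound therefore give $\max_i|q_i-\hat q|=o_p(1)$. Taking the trace of $R(S_v+\varepsilon I)=I$ and using the Sherman–Morrison formula yields
$$\frac KN=\frac1N\sum_i\frac{v_iq_i}{1+v_iq_i}+\varepsilon\hat q .$$
The function $t\mapsto\mathbb E\{tv/(1+tv)\}+\varepsilon t$ is strictly increasing. Monotonicity of the summands and the law of large numbers at $t=q\pm\eta$ show that $\hat q\xrightarrow{p}q$. Hence $\max_i|q_i-q|=o_p(1)$, and
$$\max_i\Big|\frac{1}{\omega_i(1+v_iq_i)}-1\Big|\le\max_i\frac{|q_i-q|}{q_i}=o_p(1). \tag{A.2}$$

*Step 2: deleting one observation.* Let $t_i=b_i-v_iz_i^\top\lambda$. The equation $(S_v+\varepsilon I)\lambda=\bar b$ gives $\varepsilon\lambda=N^{-1}\sum_iz_it_i$ and $\lambda-\lambda_i=R_iz_it_i/N$. It follows that
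$$t_i=\frac{b_i-v_iz_i^\top\lambda_i}{1+v_iq_i},\qquad z_i^\top\lambda=\frac{z_i^\top\lambda_i+q_ib_i}{1+v_iq_i}. \tag{A.3}$$
We have $\|\mathbb E(bz)\|\le C$, $\mathbb E\|z\|^2=K$ and $\mathbb E\|z\|^4\le\kappa K^2$. Expanding the fourth power of the centered sum gives $\mathbb E\|\bar b\|^4\le C$. Thus $\mathbb E\|\lambda\|^4$, $\mathbb E\|\lambda_i\|^4$ and, by independence, $\mathbb E(z_i^\top\lambda_i)^4$ are bounded.

In particular, $\max_i|z_i^\top\lambda_i|=O_p(N^{1/4})$. Since $\sqrt{v_i}/(1+v_iq_i)\le1/(2\sqrt{q_i})$, the last assertion of the lemma follows from (A.3).

Also, $|t_1|\le|b_1|+|z_1^\top\lambda_1|/q_1=O_p(1)$, so $\|\lambda-\lambda_1\|=O_p(N^{-1/2})$. The bounded fourth moments then give $\mathbb E\|\lambda-\lambda_1\|^2\to0$. The same argument without observation 1 gives $\mathbb E\|\lambda_1-\lambda_{12}\|^2\to0$, where $\lambda_{12}$ omits observations 1 and 2.

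*Step 3: a law of large numbers.* Let $f=f_N(D,z)$ satisfy $\|\mathbb E(f^2zz^\top)\|\le C$. We claim that
$$\frac1N\sum_if_iz_i^\top\lambda_i=\mathbb E(fz)^\top\lambda+o_p(1). \tag{A.4}$$
Put $\xi_i=\{f_iz_i-\mathbb E(fz)\}^\top\lambda_i$. For $i=1,2$, define $\xi_i'$ in the same way with $\lambda_{12}$ in place of $\lambda_i$. Both $\xi_i$ and $\xi_i'$ have mean zero given all observations other than $i$. Moreover, $\xi_1'$ does not involve observation 2, and $\xi_2'$ does not involve observation 1. Therefore
$$|\mathbb E\xi_1\xi_2|=|\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')|\le C\,\mathbb E\|\lambda_1-\lambda_{12}\|^2\to0 .$$
Since $\mathbb E\xi_1^2\le C$, the average of the $\xi_i$ tends to zero in mean square. Finally, $\|\mathbb E(fz)\|\le C$ and $\mathbb E\|\lambda-\lambda_1\|\to0$, which proves (A.4).

*Step 4: the bilinear form.* Let $u=u_N$ be nonrandom and bounded. By (A.2), replacing $q_i$ by $q$ in (A.3) changes each average below by at most $o_p(1)\,N^{-1}\sum_i(1+|u^\top z_i|)(1+|z_i^\top\lambda_i|)=o_p(1)$. Apply (A.4) with $f=\omega a$ and with $f=\omega v\,u^\top z$. The latter is permitted because $\omega v\le1/q$. We obtain
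$$\widehat B_{v,\varepsilon}(a,b)=\frac1N\sum_ia_iz_i^\top\lambda=q\,\mathbb E(\omega ab)+\mathbb E(\omega az)^\top\lambda+o_p(1),$$
$$\varepsilon u^\top\lambda=\frac1N\sum_iu^\top z_it_i=u^\top\mathbb E(\omega bz)-u^\top M_{v,\varepsilon}\lambda+o_p(1).$$
Choose $u=(M_{v,\varepsilon}+\varepsilon I)^{-1}\mathbb E(\omega az)$ in the second display and substitute into the first. ∎

To remove the regularization, we use Theorem 3.1 of Oliveira (2013). Let $A_1,\dots,A_n$ be independent and identically distributed positive semidefinite $d\times d$ matrices with mean $\Sigma$. Suppose that $\{\mathbb E(u^\top A_1u)^2\}^{1/2}\le h\,u^\top\Sigma u$ for all $u$, where $h>1$. Then, with probability at least $1-\eta$,
$$\frac1n\sum_iA_i\succeq\Big[1-7h\sqrt{\{d+2\log(2/\eta)\}/n}\Big]\Sigma. \tag{A.5}$$

**Lemma A.2 (Smallest eigenvalue).** *If $v$ is admissible, there is $c>0$ such that $M_v\succeq cI$ for all $N$ and $S_v\succeq cI$ w.p.a.1.*

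*Proof.* Choose $\delta>0$ with $\tau=1-\{\kappa\Pr(v<\delta)\}^{1/2}>0$. By (A.1), $\mathbb E(1\{v\ge\delta\}zz^\top)\succeq\tau I$. Hence $M_v\succeq\tau\delta(1+q_0\delta)^{-1}I$.

Choose $\beta\in(0,1)$ with $\gamma'=\gamma/(1-\beta)<\Pr(v>0)$, and let $q'$ solve $\mathbb E\{q'v/(1+q'v)\}=\gamma'$. Let $S'$ be the average of $v_iz_iz_i^\top$ over the first $n=N-\lfloor\beta N\rfloor$ observations. Let $\mathcal E$ be the span of its eigenvectors with eigenvalues at most $\varepsilon$. Lemma A.1, applied to this subsample, gives w.p.a.1
$$\dim\mathcal E\le2\varepsilon\operatorname{tr}(S'+\varepsilon I)^{-1}\le4\varepsilon q'N .$$

Put $S''=N^{-1}\sum_{i>n}1\{v_i\ge\delta\}z_iz_i^\top$. Conditionally on the first $n$ observations, apply (A.5) to the summands compressed to $\mathcal E$, with $h=2\sqrt\kappa/\tau$ and $\eta=1/N$. For a sufficiently small fixed $\varepsilon$, w.p.a.1,
$$u^\top S''u\ge(\beta\tau/4)\|u\|^2\quad\text{for all }u\in\mathcal E .$$

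Decompose any $u$ as $u_1+u_2$, with $u_1\in\mathcal E$ and $u_2\perp\mathcal E$. Since $\|S''\|\le\kappa$ w.p.a.1,
$$\varepsilon\|u_2\|^2\le u^\top S'u,\qquad(\beta\tau/4)\|u_1\|^2\le2u^\top S''u+2\kappa\|u_2\|^2 .$$
The result follows from $S_v\succeq(1-\beta)S'$ and $S_v\succeq\delta S''$. ∎

**Lemma A.3 (Unregularized forms).** *Let $v$ be admissible.*

*(i) W.p.a.1, $\widehat B_v(a,a)\le CN^{-1}\sum_ia_i^2/(1+v_i)$ simultaneously for all $a$.*

*(ii) Suppose that $v_k\to v$ and $a_k\to a$ almost surely, $\varepsilon_k\to0$, and $\mathbb E\sup_k\{a_k^2/(1+v_k)\}<\infty$. Then, uniformly in $N$, $\|M_{v_k,\varepsilon_k}-M_v\|\to0$ and $B_{v_k,\varepsilon_k}(a_k,a_k)\to B_v(a,a)$.*

*(iii) If $\mathbb E\{a^2/(1+v)\}<\infty$, then $\widehat B_v(a,a)-B_v(a,a)\xrightarrow{p}0$.*

*(iv) If $b$ is bounded, then $\max_iv_i(z_i^\top S_v^{-1}\bar b)^2=o_p(N)$.*

*Proof.* Work on the event of Lemma A.2 and Assumption A.1(2).

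(i) We have $N^{-1}\sum_i(1+v_i)z_iz_i^\top\preceq(1+\kappa/c)S_v$. Hence
$$(u^\top\bar a)^2\le(1+\kappa/c)\,(u^\top S_vu)\,\frac1N\sum_i\frac{a_i^2}{1+v_i}.$$
Take $u=S_v^{-1}\bar a$.

(ii) By Fatou's lemma, $v_k$ is admissible for large $k$. The corresponding roots $q_k$ converge to $q_0$ by bounded convergence and strict monotonicity. By dominated convergence, $\omega_ka_k^2$ converges in $L^1$, and $\omega_ka_k$ and $\omega_kv_k$ converge in $L^2$. These statements involve only the law of $D$. Now use (A.1) and $M_v\succeq cI$, which also show that $B_v(a,a)$ is bounded in $N$.

(iii) For bounded $a$, combine Lemma A.1 and part (ii) with
$$\widehat B_{v,\varepsilon}(a,a)\le\widehat B_v(a,a)\le(1+\varepsilon/c)\widehat B_{v,\varepsilon}(a,a),$$
and let $\varepsilon\downarrow0$. For general $a$, use the truncations $a1\{|a|\le k\}$. Since $\widehat B_v(a,a)^{1/2}$ is a seminorm, part (i) and the law of large numbers control the sample truncation error. Part (ii) controls the population error.

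(iv) Let $d=S_v^{-1}\bar b-(S_v+\varepsilon I)^{-1}\bar b$. Then
$$\frac1N\sum_iv_i(z_i^\top d)^2=d^\top S_vd\le\varepsilon^2c^{-3}\|\bar b\|^2\le C\varepsilon^2 .$$
Apply the last assertion of Lemma A.1 and let $\varepsilon\downarrow0$. ∎

### A.3 Proof of Theorem 2.1

The proof uses monotonicity of $\widehat B_v(a,a)$ in $v$ to bracket the criterion.

*Part (i).* For $t=(\theta,\theta',\vartheta)\in\Theta^3$, put $a_t=r(\theta)+r(\theta')$ and $v_t=r(\vartheta)^2$. By polarization, it suffices to approximate $\widehat B_{v_t}(a_t,a_t)$ uniformly. By Lemma A.3(ii), the maps $t\mapsto B_{v_t}(a_t,a_t)$ and $t\mapsto M_{v_t}$ are continuous, uniformly in $N$. Compactness and Lemma A.2 show that the former is uniformly bounded and that $M_N(\vartheta)\succeq cI$.

Fix $t_0$ and put $a=a_{t_0}$. On the closed $\delta$-ball around $t_0$ in $\Theta^3$, let $v_\delta^-$ and $v_\delta^+$ be the infimum and supremum of $v_t$, and let $d_\delta$ be the supremum of $|a_t-a|$. As $\delta\downarrow0$, we have $v_\delta^\pm\to v_{t_0}>0$ and $d_\delta\to0$ almost surely. Thus $v^-=v_{\delta_0}^-$ is admissible for some $\delta_0$.

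For $\delta\le\delta_0$, monotonicity and Lemma A.3(i) give, w.p.a.1 and throughout the ball,
$$\widehat B_{v_\delta^+}(a,a)^{1/2}-\hat\eta_\delta\le\widehat B_{v_t}(a_t,a_t)^{1/2}\le\widehat B_{v_\delta^-}(a,a)^{1/2}+\hat\eta_\delta,\qquad\hat\eta_\delta^2=\frac CN\sum_i\frac{d_{\delta,i}^2}{1+v_i^-},$$
where $C$ does not depend on $\delta$. The probability limit of $\hat\eta_\delta$ tends to zero with $\delta$, by Assumption A.2 and dominated convergence. By Lemma A.3(iii), $\widehat B_{v_\delta^\pm}(a,a)=B_{v_\delta^\pm}(a,a)+o_p(1)$. By Lemma A.3(ii), these deterministic terms tend to $B_{v_{t_0}}(a,a)$ as $\delta\downarrow0$, uniformly in $N$.

For each $\eta>0$, every $t_0$ therefore has a neighborhood on which, w.p.a.1, the approximation error is at most $\eta$ and $S_N(\vartheta)\succeq S_{v^-}\succeq cI$. A finite subcover completes the argument.

*Part (ii).* By equicontinuity, there is $\delta>0$ such that $Q_N(\cdot,\vartheta)$ is within $\eta/4$ of its minimum on the $\delta$-ball around a minimizer, for all $N$ and $\vartheta$. By compactness and full support, all such balls have prior mass at least some $\pi_\delta>0$. When the error in part (i) is at most $\eta/8$, the stated quasi-posterior probability is at most $\pi_\delta^{-1}e^{-N\eta/4}$.

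*Part (iii).* By (1), $Q_N(\theta,\theta)=\gamma+\Psi_N^\top M_N^{-1}\Psi_N$. Since $cI\preceq M_N\preceq q^{-1}I$,
$$q(\theta)\|\Psi_N(\theta)\|^2\le Q_N(\theta,\theta)-\gamma\le c^{-1}\|\Psi_N(\theta)\|^2 .$$
The function $q$ is continuous and positive on $\Theta$. By part (i), the sample criterion tends to $\gamma$ at $\theta^\dagger$. Outside any neighborhood of $\theta^\dagger$, it exceeds $\gamma$ by a fixed amount w.p.a.1. ∎

### A.4 Sensitivity to the calibration center

Suppose that Assumptions A.1 and A.3 hold. Put $\widehat G=N^{-1}\sum_iz_ix_i^\top$ and, as functions of $\vartheta$,
$$\widehat H=\widehat G^\top S_N^{-1}\widehat G,\qquad\hat g=\widehat G^\top S_N^{-1}\bar m_N,\qquad\hat\jmath=\bar m_N^\top S_N^{-1}\bar m_N,\qquad j_N=Q_N(\vartheta,\vartheta).$$
The uncentered criterion equals $\hat\jmath-2(\theta-\vartheta)^\top\hat g+(\theta-\vartheta)^\top\widehat H(\theta-\vartheta)$. The quasi-posterior is therefore Gaussian, with covariance $(N\widehat H+P)^{-1}$ and mean
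$$\mathcal T_N^{\rm u}(\vartheta)=\vartheta+(\widehat H+P/N)^{-1}\{\hat g+P(\theta_\pi-\vartheta)/N\}. \tag{A.6}$$
If $\hat\jmath<1$, then $\widehat C_N$ is positive definite. By the Sherman–Morrison formula, the same expressions hold for the centered weight after the substitution
$$(\widehat H,\hat g)\longmapsto\Big(\widehat H+\frac{\hat g\hat g^\top}{1-\hat\jmath},\ \frac{\hat g}{1-\hat\jmath}\Big). \tag{A.7}$$

**Lemma A.4 (Convergence of derivatives).** *On every compact set, $(H_N,g_N,j_N)$ and its derivatives up to order two are bounded uniformly in $N$, and $H_N\succeq cI$. The difference $(\widehat H,\hat g,\hat\jmath)-(H_N,g_N,j_N)$ and its first derivatives converge to zero uniformly in probability.*

*Proof.* Uniform convergence of quadratic polynomials in $\theta$ on a ball implies convergence of their coefficients. The difference therefore tends to zero by Theorem 2.1(i). Also, $H_N\succeq q\,\mathbb E(\omega xx^\top)\succeq cI$.

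The functions $\omega$, $\omega r$ and $\omega r^2$, and all their partial derivatives in $(r,q)$, are bounded when $q$ ranges over a compact subset of $(0,\infty)$. Since $x$ is bounded, $q(\vartheta)$ is smooth by the implicit function theorem. The population bounds now follow from (A.1) and $M_N\succeq cI$.

For the sample quantities, let $A$ have rows $r_i(\vartheta)z_i^\top/\sqrt N$, so that $S_N=A^\top A$. Put $A^+=S_N^{-1}A^\top$ and $O=I-AA^+$. Each partial derivative $\dot A$ is constant in $\vartheta$. W.p.a.1, the matrices $\dot A$, $\widehat G$, $S_N^{-1}$, $A^+$ and $O$ have norms at most $C$ on the compact set. Direct differentiation gives
$$\begin{aligned}
\partial S_N^{-1}&=-A^+\dot AS_N^{-1}-S_N^{-1}\dot A^\top(A^+)^\top,\\
\partial A^+&=-A^+\dot AA^++S_N^{-1}\dot A^\top O,\\
\partial O&=-O\dot AA^+-(A^+)^\top\dot A^\top O .
\end{aligned}$$
Their second derivatives are thus sums of products of bounded matrices. With $u=(1,\dots,1)^\top/\sqrt N$, we have $\hat g=\widehat G^\top A^+u$ and $\hat\jmath=1-u^\top Ou$. Hence $(\widehat H,\hat g,\hat\jmath)$ has bounded second derivatives w.p.a.1.

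For any component $f$ of the difference, Taylor's theorem on a slightly larger set gives $|\partial f|\le2\sup|f|/\delta+C\delta$. Let $N\to\infty$ and then $\delta\downarrow0$. ∎

Lemma A.4 and (A.6) prove (4). We will also use the derivative
$$\frac{\partial\psi}{\partial\vartheta^\top}=-\{\omega-2\omega(1-\omega)\}x^\top-r^3\omega^2\,\frac{\partial q}{\partial\vartheta^\top}. \tag{A.8}$$
Its last term is odd in $r$.

### A.5 Proof of Theorem 2.2

We identify the limit maps, show that they increase $\ell$, and transfer their convergence to the sample maps.

*Part (i).* Under Assumption A.4, $M_N$ is block diagonal with first block $M=\mathbb E(\omega r^2xx^\top)$, and $\mathbb E(\omega aw)=0$ for the functions $a$ of $(x,y)$ used below. Moreover, $L+qM=\mathbb E(xx^\top)=I$. Thus $qI+LM^{-1}=M^{-1}$, and (3) becomes
$$H_N=M^{-1}L,\qquad g_N=M^{-1}p,\qquad j_N=\gamma+p^\top M^{-1}p .$$
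In particular, $H_N^{-1}g_N=\Delta$.

The Cauchy–Schwarz inequality gives $p^\top M^{-1}p\le\mathbb E\omega=1-\gamma$. Equality would force $r\,x^\top M^{-1}p$ to be a nonzero constant almost surely. This is impossible because $y$ has no conditional atoms. Hence $j_N$, which does not depend on $N$ here, is bounded away from one on compact sets.

Since $M^{-1}L^{-1}=M^{-1}+qL^{-1}$, the limit of the centered step is
$$\frac{H_N^{-1}g_N}{1-j_N+g_N^\top H_N^{-1}g_N}=\frac{\Delta}{1-\gamma+q\,p^\top L^{-1}p}=\alpha\Delta .$$
Part (i) follows from Lemma A.4, (A.6) and (A.7). The bound $q\,p^\top L^{-1}p\le q\,\mathbb E(\omega r^2)=\gamma$ gives $1\le\alpha\le1/(1-\gamma)$. At a fixed point, $\Delta=0$ and $\alpha=1/(1-\gamma)$, so
$$\nabla\mathcal T^{\rm c}=(\nabla\mathcal T^{\rm u}-\gamma I)/(1-\gamma). \tag{A.9}$$

*Part (ii).* The envelope theorem gives $\nabla\ell=(q/\gamma)p$, which identifies the fixed points. Use $q=q(\vartheta)$ as a candidate in (2), and bound the logarithm by its tangent. For any scalar $a$,
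$$\ell(\vartheta+a\Delta)-\ell(\vartheta)\ge\frac q{2\gamma}\mathbb E\big[\omega\{r(\vartheta)^2-r(\vartheta+a\Delta)^2\}\big]=\frac q{2\gamma}\,a(2-a)\,\Delta^\top L\Delta. \tag{A.10}$$
The factor $a(2-a)$ is positive for $a=1$. For $a=\alpha$, it is bounded below by a positive constant when $\gamma<1/2$.

We next show that $\ell$ has compact upper level sets. The absence of conditional atoms gives
$$\sup_\theta\Pr\{|r(\theta)|\le\delta\}\le\mathbb E\sup_t\Pr(|y-t|\le\delta\mid x)\to0\quad\text{as }\delta\downarrow0 .$$
Since $\mathbb E\omega=1-\gamma$, it follows that $q(\theta)\le\bar q$ for some $\bar q<\infty$ and all $\theta$. For $q\le\bar q$,
$$\log(1+qr^2)\ge\gamma\log(1+\bar qr^2)+\gamma\log(q/\bar q).$$
Hence $2\ell(\theta)\le\log\bar q-\mathbb E\log\{1+\bar q\,r(\theta)^2\}$. If $\|\theta\|\to\infty$ and $\theta/\|\theta\|\to u$, then $|r(\theta)|\to\infty$ on the event $x^\top u\ne0$, which has positive probability. Fatou's lemma gives $\ell(\theta)\to-\infty$.

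Each orbit therefore stays in a compact set. Summing (A.10) shows that $\Delta\to0$ along it, which proves part (ii).

**Lemma A.5 (Transfer to the sample map).** *Let $\mathcal T$ be $\mathcal T^{\rm u}$, or $\mathcal T^{\rm c}$ with $\gamma<1/2$, and let $\mathcal T_N$ be its sample version. Suppose that $\ell$ has a unique stationary point $\vartheta^\star$ and that $\nabla\mathcal T(\vartheta^\star)$ has spectral radius below one. Let $\mathcal K$ be a compact neighborhood of $\vartheta^\star$. W.p.a.1, $\mathcal T_N$ has exactly one fixed point in $\mathcal K$, and this point attracts all of $\mathcal K$. It converges in probability to $\vartheta^\star$.*

*Proof.* In a suitable norm, $\|\nabla\mathcal T\|$ is bounded by a constant less than one on a closed ball $\mathcal B\subset\mathcal K$ around $\vartheta^\star$. By part (i), $\mathcal T_N$ is w.p.a.1 a contraction of $\mathcal B$ into itself, and its fixed point there tends to $\vartheta^\star$.

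By part (ii), every orbit of $\mathcal T$ enters the concentric open ball of half the radius and remains there. By continuity and compactness, a single iterate $\mathcal T^s$ maps $\mathcal K$ into that smaller ball. Since $\mathcal T_N^s\to\mathcal T^s$ uniformly on $\mathcal K$ in probability, $\mathcal T_N^s(\mathcal K)\subset\mathcal B$ w.p.a.1. ∎

*Part (iii).* Whenever $e$ is symmetric given $x$, we have $p(\theta_0)=0$, and (A.8) gives
$$\nabla\mathcal T^{\rm u}(\theta_0)=L^{-1}\mathbb E\{2\omega(1-\omega)xx^\top\}. \tag{A.11}$$
Let $f$ be the conditional density of $e$, and put $\psi_q(u)=u/(1+qu^2)$. For $t=x^\top(\vartheta-\theta_0)$,
$$\mathbb E\{\psi_q(e-t)\mid x\}=\int_0^\infty\psi_q(u)\{f(t+u)-f(t-u)\}\,du .$$
This has the sign of $-t$. Hence $(\vartheta-\theta_0)^\top p(\vartheta)<0$ for $\vartheta\ne\theta_0$, and $\theta_0$ is the only stationary point.

The density $f$ is a mixture of uniform densities on intervals $(-a,a)$, and $\int_{-a}^a\psi_q'=2\psi_q(a)>0$. Thus $\mathbb E\{\omega-2\omega(1-\omega)\mid x\}>0$, and the eigenvalues of (A.11) lie in $(0,1)$. By (A.9), those of $\nabla\mathcal T^{\rm c}(\theta_0)$ lie in $(-1,1)$ when $\gamma<1/2$. Apply Lemma A.5.

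*Part (iv).* If $p(\theta_0)\ne0$, part (i) shows that some neighborhood of $\theta_0$ contains no fixed point w.p.a.1. By Lemma A.4, credible ellipsoids have diameter $O_p(N^{-1/2})$, uniformly over centers in compact sets. Their coverage therefore tends to zero.

If the regressors span the constant, then $p(\theta_0)=0$ implies $\mathbb E\psi_q(e)=0$. The function
$$F(\zeta)=\mathbb E(e-\zeta)^{-1}-\mathbb E(-e-\zeta)^{-1}$$
is analytic on the upper half-plane, and $F(\mathrm iq^{-1/2})=2q\,\mathbb E\psi_q(e)$. The map $\gamma\mapsto q(\theta_0)$ is a homeomorphism from $(0,1)$ onto $(0,\infty)$. If the exceptional values of $\gamma$ accumulated in $(0,1)$, then $F$ would vanish identically. The laws of $e$ and $-e$ would then have the same Stieltjes transform and would coincide. ∎

### A.6 Proof of Theorem 2.3

*Part (i).* Here $L=1-\gamma$ and $\mathcal T^{\rm u}(\vartheta)=\vartheta+p/(1-\gamma)$. Put $\phi=2\arctan(\sqrt q\,r)$, $X=\cos\phi$ and $Y=\sin\phi$. Then
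$$\omega=\frac{1+X}2,\qquad\omega r=\frac Y{2\sqrt q},\qquad\omega r^2=\frac{1-X}{2q},\qquad\mathbb EX=1-2\gamma .$$
Differentiating the identity $\mathbb E\omega=1-\gamma$ gives
$$q'=\frac{2q\,\mathbb E(\omega^2r)}{\mathbb E(\omega^2r^2)}=\frac{2q^{3/2}\,\mathbb E\{Y(1+X)\}}{\mathbb EY^2}.$$
Substitution into (A.8) yields
$$-2p'=\mathbb EX+\mathbb EX^2+\frac{(\mathbb EY)^2-(\mathbb EXY)^2}{\mathbb EY^2}.$$
Since $2(1-\gamma)=1+\mathbb EX$, we obtain
$$(\mathcal T^{\rm u})'=\frac{1-U-V}{2(1-\gamma)},\qquad U=\mathbb EX^2-\frac{(\mathbb EXY)^2}{\mathbb EY^2},\qquad V=\frac{(\mathbb EY)^2}{\mathbb EY^2}.$$
Both $U$ and $V$ lie in $[0,1]$, which proves the global bound. For $\gamma<1/2$, the Banach fixed-point theorem gives a unique $\vartheta^\star$.

At $\vartheta^\star$, we have $\mathbb EY=0$. Thus $V=0$, and $1$ and $Y$ are orthogonal in $L^2$. Bessel's inequality gives $U\ge(\mathbb EX)^2=(1-2\gamma)^2$, so the slope lies in $[0,2\gamma]$. Equation (A.9) gives the centered bound, and Lemma A.5 gives the remaining assertions.

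For the next two parts, take $\theta_0=0$ and let $w$ be standard normal and independent of $e$. The errors below are symmetric, so all moment restrictions hold. By (A.11) and (A.9), the two slopes at zero are
$$\rho=\frac{2\,\mathbb E\{\omega(1-\omega)\}}{1-\gamma}\qquad\text{and}\qquad\frac{\rho-\gamma}{1-\gamma}.$$

*Part (ii).* Let $e$ be uniform on $[-1-\sigma,-1+\sigma]\cup[1-\sigma,1+\sigma]$. As $\sigma\downarrow0$, we have $\omega\to1-\gamma$ and $\rho\to2\gamma>1$. Fix $\sigma<1$ with $\rho>1$. Both limit maps then have slope above one on some interval $[-\delta,\delta]$ with $\delta<2$.

Since $|e|<2$, we have $p(-2)>0>p(2)$. Thus $\mathcal T(\vartheta)-\vartheta$ has signs $+,-,+,-$ at $-2,-\delta,\delta,2$. By Theorem 2.2(i), the sample maps share these signs and the slope bound w.p.a.1. The intermediate value theorem gives three fixed points. The middle one is unique in $[-\delta,\delta]$, is repelling, and tends to zero.

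*Part (iii).* Let $e$ have the law $(1-\gamma)\mathcal N(0,\sigma^2)+\gamma\mathcal N(0,\sigma^{-2})$. Put $k(t)=\mathbb E\{tZ^2/(1+tZ^2)\}$ for a standard normal $Z$. At $\vartheta=0$, equation (1) reads
$$(1-\gamma)\,k(q\sigma^2)=\gamma\{1-k(q/\sigma^2)\}.$$
If $q\le1$, the left side is at most $k(\sigma^2)$. If $q\ge1$, the right side is at most $1-k(\sigma^{-2})$. Both sides therefore tend to zero with $\sigma$. Their sum bounds $\mathbb E\{\omega(1-\omega)\}$, so the centered slope tends to $-\gamma/(1-\gamma)<-1$. Fix $\sigma$ for which it is below $-1$. By the proof of Theorem 2.2(iii), zero is the only fixed point of $\mathcal T^{\rm c}$.

As $|\vartheta|\to\infty$, we have $r(\vartheta)/\vartheta\to-1$ almost surely. Bounded convergence gives $\vartheta^2q\to\gamma/(1-\gamma)$ and $p/\vartheta\to-(1-\gamma)$. Hence $\alpha\to1$ and $\mathcal T^{\rm c}(\vartheta)=o(|\vartheta|)$. For large $R$, the map $\mathcal T^{\rm c}$ therefore sends $[-R,R]$ into its interior.

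By Theorem 2.2(i), w.p.a.1 $\mathcal T_N^{\rm c}$ also maps $[-R,R]$ into itself and has exactly one fixed point there, with slope below $-1$. An orbit can converge only by landing on this point exactly. By (A.6) and (A.7), $\mathcal T_N^{\rm c}$ is a nonconstant rational function, so the set of starting values that do so is countable. ∎

### A.7 Proof of Theorem 2.4

We first prove a central limit theorem at $\theta_0$ and then linearize the fixed-point equation.

Condition on $(x_i,z_i,|e_i|)_{i\le N}$. This fixes $\widehat G$ and $S_N(\theta_0)$ and leaves the signs of the errors independent and uniform. The sum
$$\sqrt N\,\hat g(\theta_0)=N^{-1/2}\sum_i\widehat G^\top S_N(\theta_0)^{-1}z_ie_i$$
has conditional mean zero and conditional covariance exactly $\widehat H(\theta_0)=H_N+o_p(1)$. Its largest summand is $o_p(1)$, by Lemma A.3(iv) with $v=e^2$ and $b$ a coordinate of $x$. The Lindeberg theorem, applied conditionally along almost surely convergent subsequences, gives
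$$H_N^{-1/2}\sqrt N\,\hat g(\theta_0)\rightsquigarrow\mathcal N(0,I_J). \tag{A.12}$$

By (3), $g_N=q\,\mathbb E(x\psi)+\mathbb E(\omega xz^\top)M_N^{-1}\mathbb E(z\psi)$. Symmetry gives $\mathbb E(x\psi)=0$ and $\mathbb E(z\psi)=0$ at $\theta_0$, and hence $j_N(\theta_0)=\gamma$. Only the derivative of $\psi$ contributes to $\nabla g_N(\theta_0)$, and the last term of (A.8) has conditional mean zero. Therefore
$$\nabla g_N(\theta_0)=-B_N\big[x,\{1-2(1-\omega)\}x^\top;\theta_0\big]=-A_N,\qquad A_N=H_N(I-\Lambda_N).$$

By Lemma A.4, $\hat\jmath$ is bounded away from one near $\theta_0$ w.p.a.1. By (A.6) and (A.7), the fixed points there are the zeros of
$$F_N(\vartheta)=\hat g(\vartheta)+k_N(\vartheta)P(\theta_\pi-\vartheta)/N,$$
where $k_N=1$ for the uncentered map and $k_N=1-\hat\jmath$ for the centered map. The second term and its derivative are $O_p(1/N)$.

The matrices $A_N^{-1}$ are bounded. By Lemma A.4, the map $\vartheta\mapsto\vartheta+A_N^{-1}F_N(\vartheta)$ has derivative of norm at most $1/2$ on a sufficiently small fixed ball around $\theta_0$, w.p.a.1. By (A.12), it moves $\theta_0$ by $O_p(N^{-1/2})$. It is therefore a contraction of that ball into itself, and $F_N$ has a unique zero $\vartheta_N^\star=\theta_0+O_p(N^{-1/2})$ there. Expanding $F_N$ gives
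$$A_N\sqrt N(\vartheta_N^\star-\theta_0)=\sqrt N\,\hat g(\theta_0)+o_p(1),$$
and (A.12) yields the stated limit distribution.

Since $\hat g(\vartheta_N^\star)=o_p(1)$, Lemma A.4, (A.6) and (A.7) give
$$N\widehat V_N=H_N^{-1}+o_p(1),\qquad\widehat\Lambda_N=I-H_N^{-1}A_N+o_p(1)=\Lambda_N+o_p(1).$$
The draws in (5) are Gaussian with mean $\vartheta_N^\star$. Their root-$N$-scale covariance is $(I-\Lambda_N)^{-1}H_N^{-1}(I-\Lambda_N)^{-\top}+o_p(1)$, which matches the asymptotic sampling covariance. This proves nominal coverage.

Finally, suppose that $e$ is independent of $(x,z)$. For any bounded function $f$ of $e$, (3) gives
$$B_N(x,fx^\top;\theta_0)=\frac{\mathbb E(\omega f)}{\mathbb E\omega}\,H_N .$$
Taking $f=2(1-\omega)$ gives $\Lambda_N=\rho I$. Jensen's inequality gives $0<\mathbb E\{\omega(1-\omega)\}\le\gamma(1-\gamma)$, so $0<\rho\le2\gamma<2$. The ratio of each quasi-posterior standard deviation to the corresponding asymptotic sampling standard deviation tends to $|1-\rho|<1$, which gives the coverage formula. ∎
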